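# Limits of doubly robust asymptotic linearity for the average treatment effect

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Several procedures aim to keep a doubly robust estimator asymptotically linear when one nuisance estimator is inconsistent, by regressing its error on the fitted values of the other. Their guarantees assume that a remainder is negligible. We show that, unless the regression removes the inconsistency altogether, this can rarely be true, whatever the learning algorithm.

Our main tool is a finite-sample, dimension-free information inequality for affine targets on affine families with bounded information. It bounds the average squared remainder of any linear expansion from below by a weighted distance between the proposed influence function and the gradients. Its sharp limiting constant is $1-1/e$.

We apply it to a counterfactual mean with a binary outcome and nuisance functions bounded away from zero and one. The wrong nuisance function must then be corrected in every direction in which the right one is uncertain. We also show that, in nonparametric models, asymptotic linearity with a wrong nuisance function is confined to countably many Lipschitz hypersurfaces. Finally, we construct priors under which corrected confidence intervals have coverage tending to zero. This holds for every separately fitted, rate-optimal learner of a Hölder nuisance function, when the other working model is constant and the correction satisfies convergence conditions.

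*Some key words:* Calibration; Covariate balance; Doubly robust inference; Influence function; Information inequality; Superefficiency.

## 1. INTRODUCTION

A doubly robust estimator of a treatment effect is consistent when either the outcome regression or the propensity score is estimated consistently. Its usual confidence interval has no such protection. If one nuisance estimator converges to the wrong limit, the error of the other enters at first order.

van der Laan (2014) and Benkeser et al. (2017) proposed a remedy. They regress the error of each nuisance estimator on one or two fitted values and solve the resulting score equations. The corrected estimator is shown to be asymptotically linear with an explicit influence function, even though one nuisance estimator is inconsistent. The idea has been adapted to missing outcomes (Díaz & van der Laan, 2017), superefficient estimation (Benkeser et al., 2020) and semiparametric regression (Dukes et al., 2024). It has also been recast through U-statistics (Bonvini et al., 2024) and isotonic calibration (van der Laan et al., 2024).

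These guarantees need more than rates of convergence. Benkeser et al. (2017) assume that certain remainders are negligible, and justify this by supposing that a regression on both the estimated and the true nuisance function is close to the regression on the true one alone. van der Laan et al. (2024) impose a related condition, which they call partial orthogonality. Such assumptions concern the joint behaviour of a learner and the truth, and Gu et al. (2026) note that it is unclear whether generic learners satisfy them.

Existing negative results leave this open. Dukes et al. (2024) show that the corrected estimator is irregular, taking its expansion as given. The lower bounds of Balakrishnan et al. (2023), Jin & Syrgkanis (2024) and Bonvini et al. (2024) show that some additional assumption is needed, but their unfavourable distributions are chosen after the fits and change with the sample size. A good learner might still satisfy the assumption at most fixed distributions. We therefore ask three questions.

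1. How small can the remainder be when an influence function is built from a wrong nuisance function?
2. At which fixed distributions can that remainder be negligible?
3. What happens to the confidence intervals when it is not?

We treat a counterfactual mean with a binary outcome and nuisance functions bounded away from zero and one. For question 1, § 3 gives a lower bound for every estimator and sample size, on average over a box of outcome regressions or propensity scores. On a box of outcome regressions, a negligible remainder requires the weights in the influence function to balance each direction in which the box is wider than one standard error. For fixed weights the bound is attained up to a constant factor and an estimation error.

For question 2, § 4 shows that in a nonparametric model the expansion can hold, outside countably many Lipschitz hypersurfaces, only if the correction recovers the true nuisance function. The main simulation of Benkeser et al. (2017) is a case of exact recovery. Even in a one-parameter logistic outcome model, their conclusion may hold for all propensity scores at only countably many parameter values.

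For question 3, § 5 shows that the corrected estimator can converge no faster than the learner itself, up to a factor $n^{o(1)}$. Two priors, one for each nuisance function, defeat all separately fitted rate-optimal learners over a Hölder class, under a constant working model and convergence conditions on the correction.

The proof in § 3 combines the bounds of Bhattacharyya (1946) with an interpolation inequality that does not depend on dimension. The results in § 4 and § 5·1 descend from the work of Le Cam (1953) on superefficiency. In particular, § 4 adapts the two-point argument by which Vovk (2009) showed that points of superefficiency in a scalar model are countable. The construction in § 5·2 uses random bumps, as in Robins et al. (2009), and is related to the limits on plug-in estimation studied by Bickel & Ritov (2003).

## 2. DOUBLY ROBUST ESTIMATION

### 2·1. *Notation and background*

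We observe $n$ independent copies of $O=(W,A,Y)\sim P_0$, where $W$ is a Euclidean covariate vector and $A$ and $Y$ are binary. A distribution $P$ has covariate law $Q_W$, propensity score $g(w)=E_P(A\mid W=w)$ and outcome regression $\bar Q(w)=E_P(Y\mid A=1,W=w)$. The target is $\Psi(P)=\int\bar Q\,dQ_W$, with true value $\psi_0$. The law of $Y$ given $A=0$ and $W$ is held fixed. If it is degenerate at zero, $\Psi$ is the average treatment effect.

We write $Pf=\int f\,dP$, use $P_n$ for the empirical distribution, and let $L_0^2(P)$ be the square-integrable functions with mean zero. Estimators may be randomized, so sample splitting is covered.

For bounded functions $q$ and $\alpha$ of $w$, let
$$D(q,\alpha)(o)=a\,\alpha(w)\{y-q(w)\}+q(w).$$
The efficient influence function is $D(\bar Q,1/g)-\Psi(P)$, and double robustness rests on the identity
$$PD(q,\alpha)-\Psi(P)=\int(g\alpha-1)(\bar Q-q)\,dQ_W. \tag{1}$$

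An estimator $\psi_n$ is asymptotically linear at $P$, with influence function $\phi\in L_0^2(P)$, if $\psi_n-\Psi(P)=P_n\phi+o_p(n^{-1/2})$ under $P$. We never assume regularity. Our interest is in expansions of the form
$$\psi_n-\psi_0=(P_n-P_0)D(q,\alpha)+o_p(n^{-1/2}), \tag{2}$$
where $q$ and $\alpha$ may depend on $P_0$.

### 2·2. *Existing corrections*

Let the nuisance estimators $\bar Q_n$ and $g_n$ have limits $\bar Q_\infty$ and $g_\infty$, with $g_\infty$ bounded away from zero. Theorem 1 of Benkeser et al. (2017) concludes that (2) holds with $(q,\alpha)=(q^\#,\alpha^\#)$, where
$$q^\#=\bar Q_0,\qquad \alpha^\#=\frac1{g_\infty}+E\Big(\frac1{g_0}-\frac1{g_\infty}\,\Big|\,A=1,\bar Q_0\Big)\qquad(\bar Q_\infty=\bar Q_0), \tag{3}$$
$$\alpha^\#=1/g_0,\qquad q^\#=\bar Q_\infty+E(\bar Q_0-\bar Q_\infty\mid g_0)\qquad(g_\infty=g_0). \tag{4}$$
In their notation, the conditional expectations in (3) and (4) are $-g_{2,0,r}/g_{1,0,r}$ and $\bar Q_{0,r}$. The construction of van der Laan (2014) replaces the weight in (3) by $1/E(A\mid\bar Q_0,g_\infty)$, and that of Benkeser et al. (2020) by $1/E(A\mid\bar Q_0)$.

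We call $(q^\#,\alpha^\#)$ the repaired limits. They equal $(\bar Q_0,1/g_0)$ exactly when the limiting error, $1/g_0-1/g_\infty$ or $\bar Q_0-\bar Q_\infty$, is a function of the other nuisance function.

Up to $o_p(n^{-1/2})$, a corrected estimator equals $P_nD(q_n,\alpha_n)$ for estimates $(q_n,\alpha_n)$ of the repaired limits. In case (3), identity (1) gives
$$P_0D(q_n,\alpha_n)-\psi_0=\int(g_0\alpha^\#-1)(\bar Q_0-q_n)\,dQ_W+O(\|q_n-q^\#\|\,\|\alpha_n-\alpha^\#\|), \tag{5}$$
with norms in $L^2(Q_W)$. The integral is linear in the learner's error. The assumptions described in § 1 serve to make it negligible.

## 3. AN INFORMATION INEQUALITY FOR THE REMAINDER

### 3·1. *General result*

In this subsection the observation and the target are arbitrary. For constants $\tau_k>0$, let
$$p_x=p+\sum_{k=1}^K\tau_kx_ku_k,\qquad x\in[-1,1]^K,$$
be strictly positive probability densities, with scores $s_{k,x}=u_k/p_x$. Suppose that the information is bounded and the target is affine: for all $x$ and all $a\in\mathbb R^K$,
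$$P_x\Big(\sum_ka_ks_{k,x}\Big)^2\le\Lambda\sum_ka_k^2,\qquad \Psi(P_x)=\psi+\sum_k\tau_kx_k\dot\psi_k. \tag{6}$$

Let $T$ be any estimator based on $n$ observations. Let $\phi_x\in L_0^2(P_x)$ be any proposed influence function, jointly measurable in $x$ and the observation and possibly depending on $n$. Define the remainder and the defects by
$$R_x=T-\Psi(P_x)-P_n\phi_x,\qquad \Delta_k(x)=P_x(\phi_xs_{k,x})-\dot\psi_k.$$
The defects vanish exactly when $\phi_x$ is a gradient in this family. Let $\pi$ be the uniform distribution on $[-1,1]^K$.

**Theorem 1.** *For each $0<\eta\le1/4$ there is a constant $\kappa_\eta\ge1/2$, depending only on $\eta$, such that under (6)*
$$n\int E_x(R_x^2)\,d\pi\ \ge\ \frac{\kappa_\eta}{\Lambda}\sum_{k=1}^K\min(1,\eta\Lambda n\tau_k^2)\int(1-x_k^2)\Delta_k(x)^2\,d\pi . \tag{7}$$
*The constants tend to $1-1/e$ as $\eta\to0$. For no $\eta>0$ does (7) hold in general with a constant larger than $1-1/e$.*

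The proof is in Appendix A. Its idea is that an accurate expansion forces the bias of $T$ to have slope $\Delta_k$ in direction $k$. A bias with a large slope can remain small only by oscillating. Oscillation creates higher-order terms in the Hoeffding decomposition of $T$, and these also belong to the remainder.

The van Trees inequality (Gill & Levit, 1995) bounds the total error of an estimator, so it cannot rule out an influence function whose variance exceeds the efficiency bound. Every inefficient influence function of the form (4) is of that kind. Theorem 1 covers inefficient and superefficient expansions alike.

### 3·2. *Necessity of balance*

Fix $Q_W$, $\bar Q$ and $g$. Let $e_1,\ldots,e_K$ be orthonormal in $L^2(Q_W)$ and put $h_x=\sum_k\tau_kx_ke_k$. The outcome family has nuisance functions $(\bar Q+h_x,g)$, and the propensity family has $(\bar Q,g+h_x)$. Take
$$\phi_x=D(q_x,\alpha_x)-P_xD(q_x,\alpha_x),$$
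where $q_x$ and $\alpha_x$ are jointly measurable and may depend on $n$. Appendix B shows that
$$\Delta_k(x)=\begin{cases}\int(g\alpha_x-1)e_k\,dQ_W&\text{in the outcome family,}\\[2pt] \int\alpha_x(\bar Q-q_x)e_k\,dQ_W&\text{in the propensity family.}\end{cases} \tag{8}$$
The first expression is the imbalance in $e_k$ between the weighted treated population and the whole population. Define
$$\mathcal I_n=\sum_{k=1}^K\min(1,n\tau_k^2)\int(1-x_k^2)\Delta_k(x)^2\,d\pi .$$

**Theorem 2.** *Suppose that the nuisance functions in the family take values in $[\delta,1-\delta]$, where $\delta>0$, and that $|q_x|,|\alpha_x|\le M$. There are constants $c,C>0$, depending only on $\delta$ and $M$, with the following properties.*

*(i) In either family, every estimator satisfies*
$$n\int E_x(R_x^2)\,d\pi\ge\frac\delta4\,\mathcal I_n,\qquad \int E_x\{\min(1,nR_x^2)\}\,d\pi\ge c\,\mathcal I_n^2 .$$

*(ii) In the outcome family, if $q_x=\bar Q+h_x$, $\alpha_x$ does not depend on $x$, and $n\ge2$, then some estimator satisfies*
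$$n\int E_x(R_x^2)\,d\pi\le C\Big\{\mathcal I_n+\sum_k\min(n^{-1},\tau_k^2)\Big\}.$$

The second bound in (i) needs no moment condition on the estimator. If the remainder is $o_p(n^{-1/2})$ when $x$ is drawn from $\pi$, then $\mathcal I_n\to0$. This remains true when $K$, the basis, the widths and the dimension of $W$ change with $n$.

One direction is enough to obstruct the expansion. If $\tau_1\ge n^{-1/2}$ and $|\Delta_1(x)|\ge\Delta$ throughout the box, then $\mathcal I_n\ge2\Delta^2/3$. The weight in (3) is constructed to balance functions of $\bar Q_0$, whereas the directions in which $\bar Q_0$ is uncertain are generally not functions of $\bar Q_0$.

The estimator in (ii) uses knowledge of the family, and its purpose is to show that $\mathcal I_n$ is the right measure. The extra sum is the usual order of the squared error in estimating $h_x$. In the setting of (ii), if that sum tends to zero, a negligible remainder is attainable if and only if $\mathcal I_n\to0$.

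## 4. ASYMPTOTIC LINEARITY AT A FIXED DISTRIBUTION

### 4·1. *Size of the exceptional set*

Theorem 2 concerns an average, whereas the published guarantees concern a fixed distribution. We now bound the set of distributions at which they can apply.

Let $\Theta$ be an open subset of a separable Banach space $\mathbb B$. We call a dominated family $\{P_\theta:\theta\in\Theta\}$ on a Euclidean sample space smooth if $\theta\mapsto p_\theta^{1/2}\in L^2$ and $\theta\mapsto\Psi(P_\theta)$ are Fréchet differentiable. Write their derivatives as $h\mapsto(S_\theta h)p_\theta^{1/2}/2$ and $h\mapsto\dot\psi_\theta h$. Wherever an estimator is asymptotically linear, with influence function $\phi_\theta$, its defect is the linear functional
$$\Delta_\theta(h)=P_\theta(\phi_\theta S_\theta h)-\dot\psi_\theta h .$$

A Lipschitz hypersurface is a set $\{y+F(y)v:y\in H\}$, where $H$ is a closed hyperplane through the origin, $v\notin H$ and $F$ is Lipschitz. We call a set thin if countably many such hypersurfaces cover it. Thin sets are meagre. They are Lebesgue null in $\mathbb R^k$ and countable in $\mathbb R$.

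**Theorem 3.** *Let $\psi_n$ be any sequence of estimators.*

*(i) In a smooth family, the set of $\theta$ at which $\psi_n$ is asymptotically linear with $\Delta_\theta\ne0$ is thin.*

*(ii) Consider countably many smooth families with a common index set $\Theta\subset\mathbb R^k$. There are only countably many $\theta$ at which $\psi_n$ is asymptotically linear in all the families and the defects have no common nonzero null vector.*

No continuity or measurability of $\theta\mapsto\phi_\theta$ is needed. In finite dimensions, a version of (i) with a Lebesgue null exceptional set follows from classical almost-everywhere regularity (van der Vaart, 1998, Lemma 8.10). Hypersurfaces do occur: for fixed $(q,\alpha)$, the estimator $P_nD(q,\alpha)$ satisfies (2) wherever the single integral in (1) vanishes.

### 4·2. *Consequences for the corrected estimators*

Fix a covariate law with positive density on $[0,1]^d$, and let $\mathbb H=C^r([0,1]^d)$ for an integer $r\ge1$. All nuisance functions below are bounded away from zero and one.

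**Corollary 1.** *Let $\psi_n$ be any sequence of estimators.*

*(i) Outside a thin set of pairs $(\bar Q_0,g_0)\in\mathbb H^2$, expansion (2) implies that $q=\bar Q_0$ and $\alpha=1/g_0$ almost everywhere.*

*(ii) Let $d\ge2$, and fix $g_0$ and $g_\infty$ such that $1/g_0-1/g_\infty$ is not almost everywhere constant. Then (2) holds with the repaired limits (3) for only a thin set of $\bar Q_0\in\mathbb H$.*

Thus, apart from a thin set, the guarantee applies only when the correction leaves no inconsistency. This does not contradict Theorem 1 of Benkeser et al. (2017). It shows that the remainder conditions behind that theorem fail at all other distributions, for every choice of learners.

A smaller outcome model does not resolve the difficulty, because Theorem 3 can be applied inside it. Fix any $Q_W$, and let $\theta\mapsto\bar Q_\theta$ be differentiable in the supremum norm on an open subset of $\mathbb R^k$, with derivative $\dot Q_\theta$. Let $g_\infty$ be the limit of a logistic regression of $A$ on a finite-dimensional space $\mathcal V$ of bounded functions.

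**Corollary 2.** *Suppose that $h^{\rm T}\dot Q_\theta-E(h^{\rm T}\dot Q_\theta\mid\bar Q_\theta)$, as an element of $L^2(Q_W)$, lies outside $\mathcal V$ for every $\theta$ and every $h\ne0$. For any sequence of estimators, there are only countably many $\theta$ such that (2) holds with the repaired limits (3) for $\bar Q_0=\bar Q_\theta$ and every $g_0$ with values in $[1/4,3/4]$.*

For example, let $W$ be uniform on the unit disc, let $\bar Q_\theta(w)=\operatorname{expit}(w_1\cos\theta+w_2\sin\theta)$, and use a main-terms propensity model. Then $\dot Q_\theta$ has conditional mean zero given $\bar Q_\theta$ and is not affine, so the corollary applies. Root-$n$ inference is easy in this model, but the influence function must account for the estimation of $\theta$, and the one given by (3) does not.

These results are compatible with the simulation in § 5 of Benkeser et al. (2017). There, $g_0=\operatorname{expit}(Z)$ and $\bar Q_0=\operatorname{expit}(0.2+Z)$, with $Z=W_1(2W_2-1)$. The map $(w_1,w_2)\mapsto(-w_1,1-w_2)$ preserves both $Z$ and the covariate law. The unique limits of their main-terms fits are therefore invariant under this map, and hence constant in $w$. Both limiting errors are functions of $Z$, so the repaired limits equal $(\bar Q_0,1/g_0)$ in both misspecified scenarios.

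## 5. COVERAGE OF THE CORRECTED INTERVALS

### 5·1. *Arbitrary learners*

In case (3), the claimed variance can lie below the information bound. The following form of Le Cam's superefficiency theorem then limits coverage. Let $\Phi$ be the standard normal distribution function, and let $v(\theta)$ be the supremum of $(\dot\psi_\theta h)^2/P_\theta(S_\theta h)^2$ over directions with a positive denominator.

**Proposition 1.** *Consider a smooth family with $\Theta\subset\mathbb R^k$ and $0<v(\theta)<\infty$, any estimators $\psi_n$ and $\sigma_n\ge0$, and $z>0$. For almost every $\theta$, if $\sigma_n\to\sigma$ in probability under $P_\theta$, then*
$$\liminf_n\operatorname{pr}_\theta\{|\psi_n-\Psi(P_\theta)|\le z\sigma_nn^{-1/2}\}\le2\Phi\{z\sigma/v(\theta)^{1/2}\}-1 .$$

For an example, let $W_1$ be uniform on $(-1,1)$, and let $g_0$ equal 0.1 or 0.9 according to an independent fair binary covariate. Suppose that the propensity model omits this covariate, so that $g_\infty=1/2$. Put $\bar Q_\theta=1/2+w_1/10+\theta/g_0$.

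At $\theta=0$, the influence function from (3) has variance $149/300$, while
$$v(0)=\frac{E(1/g_0)}{E[1/\{\bar Q_0(1-\bar Q_0)\}]}>\frac43 .$$
Both quantities are continuous at zero, so their ratio is below $3/8$ nearby. Suppose that the variance estimator converges to its intended limit. Then, for any learner and almost every small $\theta$, the nominal 95% interval has lower limiting coverage below 78%.

### 5·2. *Rate-optimal learners*

The failure can be complete when the learner is tuned for accuracy. Let $W\in[0,1]^d$ with $d\ge2$, and let $s>d/2$. The minimax rate for an $s$-Hölder regression is $n^{-\beta}$, where $\beta=s/(2s+d)\in(1/4,1/2)$. We consider two scenarios.

I. The function $f=\bar Q_0$ is estimated by $f_n=\bar Q_n$, computed from the treated units. The working propensity model is constant, so $g_\infty=E(A)$.

II. The function $f=g_0$ is estimated by $f_n=g_n$, computed from the pairs $(W_i,A_i)$ and bounded below by a positive constant. The working outcome model is constant, so $\bar Q_\infty=E(Y\mid A=1)$.

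The final estimates $(q_n,\alpha_n)$ may use all the data. We assume the following, for some $c>0$.

(a) For every $\epsilon>0$, $\|f_n-f\|=O_p(n^{-\beta+\epsilon})$.

(b) The estimator satisfies $\psi_n=P_0D(q_n,\alpha_n)+O_p(n^{-1/2})$.

(c) The final estimates satisfy $\|q_n-q^\#\|\,\|\alpha_n-\alpha^\#\|=O_p(n^{-\beta-c})$.

(d) The update to the consistent fit, $q_n-f_n$ in scenario I or $\alpha_n-1/f_n$ in scenario II, is within $L^2$ distance $O_p(n^{-\beta-c})$ of the space of functions of $f$.

Condition (a) says that the learner is rate-optimal, and allows logarithmic losses. Conditions (b) and (c) follow from the usual empirical process conditions and $n^{-1/4}$ rates.

Condition (d) is automatic for a one-step correction that leaves the consistent fit unchanged, such as the oracle estimator $\psi_n^\circ$ of Benkeser et al. (2017). For their targeted estimator, the update in these scenarios is a function of $f_n$, and (d) holds if its Lipschitz constant is $O_p(n^{-2c})$. A calibration step that uses only the learner's data and preserves (a) can be counted as part of the learner.

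**Theorem 4.** *Let $d\ge2$ and $s>d/2$. For each scenario there is a prior on $P_0$, depending only on $d$ and $s$, under which $f$ lies in a fixed $s$-Hölder ball, the learner's covariates are uniform, and $\bar Q_0$ and $g_0$ are continuous with values in $[1/4,3/4]$. With probabilities averaged over this prior, every estimator satisfying (a)–(d) has*
$$n^{\beta+\epsilon}|\psi_n-\psi_0|\to\infty\quad\text{in probability, for every }\epsilon>0 .$$
*In particular, any interval centred at $\psi_n$ with length $O_p(n^{-1/2})$ has average coverage tending to zero.*

The prior depends on neither $n$ nor the learner. By Fatou's lemma, the lower limiting coverage is zero at almost every distribution drawn from it. The uncorrected estimator already has bias $O_p(n^{-\beta+\epsilon})$, so the correction gains nothing in the exponent. The failure is not caused by difficult reduced-dimension regressions, since under these priors their true values are constant.

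## 6. CONCLUDING REMARKS

Our results do not preclude root-$n$ inference when only one nuisance function is tractable. Athey et al. (2018), Hirshberg & Wager (2021) and Gu et al. (2026) obtain it by balancing an entire class of candidate outcome regressions. Theorem 2 shows that balance over the uncertain directions is also necessary for an expansion of the form (2). Regression on fitted values generally supplies too little of it.

Theorems 2 and 3 raise no objection when both repaired limits are correct, even if one is approached slowly. Calibration may be useful in that regime, and it may reduce bias in finite samples. Theorem 4 concerns particular priors, and we do not claim that coverage tends to zero at most distributions.

Theorems 1 and 3 use no special feature of the counterfactual mean. They give a check on any proposed multiply robust expansion: compute its defect along the directions in which the consistently estimated nuisance functions are unknown. In a smooth family where that defect is nonzero, the expansion can hold only on a thin set.

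## APPENDIX A

### *Proof of Theorem 1*

Replacing $(\tau_k,u_k,\dot\psi_k)$ by $(\Lambda^{1/2}\tau_k,\Lambda^{-1/2}u_k,\Lambda^{-1/2}\dot\psi_k)$, we may take $\Lambda=1$. We may also assume that the left side of (7) is finite.

If $x$ is interior to the cube, then $p_x\ge(1-\|x\|_\infty)p_{x'}/2$ for every $x'$ in the cube, by positivity and affinity. Hence the scores at $x$ are bounded. Also $T$, being square integrable at some interior point, is square integrable everywhere. It follows that
$$B(x)=n^{1/2}\{E_x(T)-\Psi(P_x)\}$$
is a polynomial.

*Step 1: a bound at each $x$.* Put $d_k=n^{-1/2}\tau_k^{-1}\partial/\partial x_k$. For $\mathbf k=(k_1,\ldots,k_r)$, let $d_{\mathbf k}=d_{k_1}\cdots d_{k_r}$ and
$$Z_{\mathbf k}=n^{-r/2}\sum_{i_1,\ldots,i_r\ \text{distinct}}\ \prod_{l=1}^rs_{k_l,x}(O_{i_l}).$$
Because $p_x$ is affine, $d_{\mathbf k}\prod_ip_x(O_i)=Z_{\mathbf k}\prod_ip_x(O_i)$. The scores have mean zero, so variables $Z_{\mathbf k}$ of different orders are orthogonal. All are orthogonal to constants, and those with $r\ge2$ are orthogonal to $P_n\phi_x$. Therefore
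$$E_x(n^{1/2}R_x)=B,\qquad E_x(n^{1/2}R_xZ_k)=d_kB-\Delta_k,\qquad E_x(n^{1/2}R_xZ_{\mathbf k})=d_{\mathbf k}B\quad(r\ge2).$$

Let $G$ be the information matrix at $x$, whose eigenvalues are at most one. For a symmetric array $a$ of order $r$,
$$E_x\Big(\sum_{\mathbf k}a_{\mathbf k}Z_{\mathbf k}\Big)^2=r!\,\frac{n(n-1)\cdots(n-r+1)}{n^r}\,a^{\rm T}G^{\otimes r}a\le r!\sum_{\mathbf k}a_{\mathbf k}^2 .$$
Taking $a_{\mathbf k}=E_x(n^{1/2}R_xZ_{\mathbf k})$ at each order and applying Bessel's inequality gives
$$nE_x(R_x^2)\ge B^2+\sum_k(d_kB-\Delta_k)^2+\sum_{r\ge2}\frac1{r!}\sum_{k_1,\ldots,k_r}(d_{\mathbf k}B)^2 . \tag{A1}$$

*Step 2: interpolation.* Set $\omega_k=\min(1,\eta n\tau_k^2)$, $w_k=\omega_k(1-x_k^2)\le1$ and $c_k=\omega_k/(n\tau_k^2)\le\eta$. Define
$$N_0=\int B^2\,d\pi,\qquad N_r=\sum_{k_1,\ldots,k_r}\int w_{k_1}\cdots w_{k_r}(d_{\mathbf k}B)^2\,d\pi .$$

Expand $B=\sum_{\mathbf j}B_{\mathbf j}\prod_kL_{j_k}(x_k)$ in orthonormal Legendre polynomials. The orthogonality relation for associated Legendre functions is
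$$\frac12\int_{-1}^1(1-t^2)^mL_i^{(m)}(t)L_j^{(m)}(t)\,dt=I(i=j)\prod_{l=0}^{m-1}\{j(j+1)-l(l+1)\}.$$
Hence $N_r=\sum_{\mathbf j}B_{\mathbf j}^2\,\nu_r(\mathbf j)$, where
$$\nu_r(\mathbf j)=\sum_{k_1,\ldots,k_r}\ \prod_{k=1}^K\ \prod_{l=0}^{m_k-1}c_k\{j_k(j_k+1)-l(l+1)\}$$
and $m_k$ is the number of occurrences of $k$ in $(k_1,\ldots,k_r)$. Every summand is nonnegative.

We have $\nu_0=1$ and $\nu_1=u$, where $u=\sum_kc_kj_k(j_k+1)$. Appending one index and summing over it multiplies a summand of $\nu_r$ by
$$u-\sum_kc_km_k(m_k+1)\ge u-\eta r(r+1).$$
Thus $\nu_{r+1}\ge\nu_r\{u-\eta r(r+1)\}_+$, and
$$\nu_0+\sum_{r\ge2}\frac{\nu_r}{r!}\ \ge\ F_\eta(u)=1+\sum_{r\ge2}\frac1{r!}\prod_{l=0}^{r-1}\{u-\eta l(l+1)\}_+ .$$
With $\gamma_\eta=\inf_{u>0}F_\eta(u)/u$, we obtain
$$N_0+\sum_{r\ge2}N_r/r!\ge\gamma_\eta N_1 . \tag{A2}$$

For $\eta\le1/4$, the first two terms of $F_\eta$ give $F_\eta(u)/u\ge1/u+u/2-1/4>1$. So $\gamma_\eta\ge1$, and the infimum may be restricted to a compact subset of $(0,\infty)$ that does not depend on $\eta$. As $\eta\downarrow0$, $F_\eta(u)$ increases to $e^u-u$, uniformly on that set by Dini's theorem. Hence $\gamma_\eta\to\inf_{u>0}(e^u-u)/u=e-1$.

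*Step 3: conclusion.* Insert the weights $w_k\le1$ in (A1), integrate, and use (A2). This gives
$$n\int E_x(R_x^2)\,d\pi\ge\sum_k\int w_k\{\gamma_\eta(d_kB)^2+(d_kB-\Delta_k)^2\}\,d\pi\ge\frac{\gamma_\eta}{1+\gamma_\eta}\sum_k\int w_k\Delta_k^2\,d\pi ,$$
which is (7) with $\kappa_\eta=\gamma_\eta/(1+\gamma_\eta)$.

*Step 4: sharpness.* Let $K=1$ and $\Psi=0$, and let $O\in\{-1,1\}$ have mean $\theta=\tau x$ with $\tau<1$. Then $\Lambda=1/(1-\tau^2)$. For a nonzero Lipschitz function $\chi$ supported in $(-1,1)$, take
$$T=(en)^{-1/2}\chi(\bar O/\tau)\sin(n^{1/2}\bar O),\qquad\phi_x(o)=\chi(x)\cos(t)(o-\theta),$$
where $\bar O$ is the sample mean and $t=n^{1/2}\theta$. The defect is $\chi(x)\cos t$. With $Z=n^{1/2}(\bar O-\theta)$,
$$n^{1/2}R_x=\chi(x)\{e^{-1/2}\sin(t+Z)-Z\cos t\}+o(1)$$
in $L^2$, uniformly in $x$.

Put $\sigma^2=1-\theta^2$. The central limit theorem, dominated convergence and the Riemann–Lebesgue lemma show that the left side of (7) converges to
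$$\frac12\int\chi^2\{e^{-1}-2\sigma^2e^{-(1+\sigma^2)/2}+\sigma^2\}\,d\pi .$$
With a constant $\kappa$, the right side converges to $\kappa(2\Lambda)^{-1}\int(1-x^2)\chi^2\,d\pi$. Letting $\tau\to0$ and then shrinking the support of $\chi$ to the origin gives $\kappa\le1-1/e$. □

## APPENDIX B

### *Proof of Theorem 2*

In both families the density and the target are affine in $x$. In the outcome family, with $\bar Q_x=\bar Q+h_x$,
$$s_{k,x}=\frac{Ae_k(Y-\bar Q_x)}{\bar Q_x(1-\bar Q_x)},\qquad\dot\psi_k=\int e_k\,dQ_W .$$
In the propensity family, with $g_x=g+h_x$,
$$s_{k,x}=\frac{e_k(A-g_x)}{g_x(1-g_x)},\qquad\dot\psi_k=0 .$$
Multiplying by $D(q_x,\alpha_x)$ and taking expectations gives (8). Condition (6) holds with $\Lambda=1/\{\delta(1-\delta)\}$, which lies in $[4,2/\delta]$. Theorem 1 with $\eta=1/4$ gives the first bound in (i).

For the second bound, let $\tilde T=P_n(AY/g)$ in the outcome family and $\tilde T=P_n\bar Q$ in the propensity family. The variable $V=n^{1/2}\{\Psi(P_x)+P_n\phi_x-\tilde T\}$ is a normalized sum of bounded independent terms with mean zero. So $E_x(V^4)\le C_1$ for a constant $C_1$ depending only on $\delta$ and $M$.

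For $L\ge1/2$, let $T'$ be the projection of $T$ onto the interval $\tilde T\pm Ln^{-1/2}$. Since $n^{1/2}(T-\tilde T)=V+n^{1/2}R_x$, the remainder of $T'$ satisfies
$$n^{1/2}|R_x'|\le\min(n^{1/2}|R_x|,2L)+(|V|-L)_+\le2L\min(1,n^{1/2}|R_x|)+V^2/(4L).$$
Write $J=\int E_x\{\min(1,nR_x^2)\}\,d\pi\le1$. The first bound, applied to $T'$, gives
$$\delta\mathcal I_n/4\le8L^2J+C_1/(8L^2).$$
Take $4L^2=J^{-1/2}$, or let $L\to\infty$ if $J=0$. Then $\delta\mathcal I_n/4\le(2+C_1/2)J^{1/2}$, which proves (i).

For (ii), put $\theta_k=\tau_kx_k$ and $\mathcal K=\{k:n\tau_k^2\ge1\}$. The variables $U_k=Ae_k(Y-\bar Q)/g$ and $V_k=(1-A\alpha)e_k$ have means $\theta_k$ and $-\Delta_k$. Their covariance matrices have operator norms at most $1/\delta$ and $(1+M)^2$. Define
$$T=P_nD(\bar Q,\alpha)+\frac1{n(n-1)}\sum_{i\ne j}\sum_{k\in\mathcal K}V_k(O_i)U_k(O_j).$$
By (1), $R_x=T-P_nD(q_x,\alpha)$. With tildes denoting centring,
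$$R_x=\frac1{n(n-1)}\sum_{i\ne j}\sum_{k\in\mathcal K}\tilde V_k(O_i)\tilde U_k(O_j)-\sum_{k\in\mathcal K}\Delta_kP_n\tilde U_k-\sum_{k\notin\mathcal K}\theta_kP_n\tilde V_k+\sum_{k\notin\mathcal K}\theta_k\Delta_k .$$
Averaged over $\pi$, the mean squares of these four terms are bounded by constant multiples of
$$\frac{|\mathcal K|}{n^2},\qquad\frac1n\sum_{k\in\mathcal K}\Delta_k^2,\qquad\frac1n\sum_{k\notin\mathcal K}\tau_k^2,\qquad\sum_{k\notin\mathcal K}\tau_k^2\Delta_k^2 .$$
The first is the variance bound for a degenerate U-statistic. The last uses that the $x_k$ are independent with mean zero and that $\Delta_k$ does not depend on $x$. Since $\mathcal I_n=(2/3)\sum_k\min(1,n\tau_k^2)\Delta_k^2$, part (ii) follows. □

## APPENDIX C

### *Proofs for § 4*

**Lemma C1.** *For any smooth family and sequence of estimators, there is a countable collection of subsets of $\Theta$ with the following property. If $\psi_n$ is asymptotically linear at $\theta$ and $\epsilon>0$, then some member $E$ contains $\theta$ and satisfies $|\Delta_\theta(\theta'-\theta)|\le\epsilon\|\theta'-\theta\|$ for all $\theta'\in E$ sufficiently close to $\theta$.*

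*Proof.* Rational simple functions on a countable generating algebra form a countable set $\mathcal D$ that is dense in $L^2(P)$ for every $P$. Put $\chi_f(\theta)=\Psi(P_\theta)-P_\theta f$. For $f\in\mathcal D$, rational $r>0$ and integer $N$, let $E(f,r,N)$ be the set of $\theta$ such that
$$\operatorname{pr}_\theta\{n^{1/2}|\psi_n-P_nf-\chi_f(\theta)|\le r\}>3/4\qquad\text{for all }n\ge N. \tag{C1}$$

Given $\theta$ and $\epsilon$, put $C=1+\|S_\theta\|$. Choose $r<\epsilon/(8C)$, and then $f$ within $r/5$ of $\phi_\theta$ in $L^2(P_\theta)$. We have
$$\psi_n-P_nf-\chi_f(\theta)=(P_n-P_\theta)(\phi_\theta-f)+o_p(n^{-1/2}),$$
so Chebyshev's inequality places $\theta$ in $E=E(f,r,N)$ for some $N$.

Let $\theta'\in E$, with $t=\|\theta'-\theta\|>0$ small, and take $n=\lfloor(2Ct)^{-2}\rfloor$. Then $n\ge N$, $n^{-1/2}\le3Ct$ and $\|p_{\theta'}^{1/2}-p_\theta^{1/2}\|\le Ct$. The total variation distance between the two laws of the sample is at most $n^{1/2}Ct\le1/2$. The events in (C1) for $\theta$ and $\theta'$ therefore intersect, and
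$$|\chi_f(\theta')-\chi_f(\theta)|\le2rn^{-1/2}\le6rCt .$$
Since $f$ is bounded, $\chi_f$ is differentiable at $\theta$, with derivative $h\mapsto\dot\psi_\theta h-P_\theta(fS_\theta h)$. This differs from $-\Delta_\theta$ by at most $rC$ in norm. Thus $|\Delta_\theta(\theta'-\theta)|\le8rCt\le\epsilon t$ for small $t$. □

*Proof of Theorem 3.* For (i) we use a standard cone argument, as in Zajíček (1978). Suppose that $\Delta_\theta\ne0$. Choose $v$ from a fixed countable dense subset of $\mathbb B$ with $\Delta_\theta(v)\ne0$. For a small rational $\rho>0$ and some $\epsilon>0$, we have $|\Delta_\theta(h)|>\epsilon\|h\|$ for every nonzero $h$ in the cone
$$\Gamma=\{tu:t\in\mathbb R,\ \|u-v\|\le\rho\}.$$
Lemma C1 supplies a set $E\ni\theta$ and an integer $m$ such that no other point of $E$ within distance $1/m$ of $\theta$ lies in $\theta+\Gamma$.

Group the exceptional points by $(v,\rho,E,m)$, and split each group into countably many pieces of diameter at most $1/m$. Within a piece, no nonzero difference of two points lies in $\Gamma$. Write $\mathbb B=H\oplus\mathbb Rv$ with $H$ closed. Every such difference $y+tv$, with $y\in H$, then satisfies $|t|\le\|y\|/\rho$. The piece is therefore the graph of a Lipschitz function on a subset of $H$, and this function extends to a Lipschitz function on $H$.

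For (ii), at any $\theta$ of the stated kind there are $k$ families and an $\epsilon>0$ such that their defects satisfy $\max_i|\Delta^{(i)}_\theta(h)|>\epsilon\|h\|$ for all $h\ne0$. Lemma C1 gives sets $E_1,\ldots,E_k$, and $\theta$ is an isolated point of their intersection. There are countably many such intersections, each with countably many isolated points. □

*Proof of Corollary 1.* The family indexed by $(\bar Q,g)$ is smooth. As in (8), the defects along a direction $h$ for the two components are
$$\int(g_0\alpha-1)h\,dQ_W,\qquad\int\alpha(\bar Q_0-q)h\,dQ_W .$$
Outside a thin set both vanish for every $h\in\mathbb H$. Since $\mathbb H$ is dense in $L^2(Q_W)$, part (i) follows.

For (ii), vary $\bar Q_0$ alone and put $e=1/g_0-1/g_\infty$. Outside a thin set, (2) forces $\alpha^\#=1/g_0$. By (3), we then have $e=m(\bar Q_0)$ almost everywhere for a bounded Borel function $m$.

As $e$ is not constant, there are a coordinate $i$ and a smooth function $\chi$, compactly supported in $(0,1)^d$, with $\int e\,\partial_i\chi\,dw\ne0$. Choose $j\ne i$ and define
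$$\ell(h)=\int e\,(\partial_i\chi\,\partial_jh-\partial_j\chi\,\partial_ih)\,dw .$$
This is a continuous linear functional on $\mathbb H$, and it is nonzero at $h(w)=w_j$. On the other hand,
$$\int m(\bar Q_0)(\partial_i\chi\,\partial_j\bar Q_0-\partial_j\chi\,\partial_i\bar Q_0)\,dw=0 .$$
For continuous $m$ this follows by integration by parts, because $m(\bar Q_0)\nabla\bar Q_0$ is a gradient. It extends to bounded Borel $m$ by the monotone class theorem. So $\bar Q_0$ lies in the hyperplane $\ell=0$, which is thin. □

*Proof of Corollary 2.* Let $\mathcal G$ be the set of $g$ with values in $[1/4,3/4]$ such that $g-1/2$ is orthogonal to $\mathcal V$. For $g_0=g\in\mathcal G$, the logistic score equations give $g_\infty=1/2$, and so $\alpha^\#=1/E(g\mid\bar Q_\theta)$. With $u=h^{\rm T}\dot Q_\theta-E(h^{\rm T}\dot Q_\theta\mid\bar Q_\theta)$, the defect is
$$\Delta^g_\theta(h)=E\{g\,u/E(g\mid\bar Q_\theta)\},$$
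which is continuous in $g\in\mathcal G$ for the $L^2(Q_W)$ norm.

Let $h\ne0$, and let $v$ be the residual of $u$ after projection on $\mathcal V$. It is bounded and nonzero. For small $t\ne0$, the function $g=1/2+tv$ lies in $\mathcal G$, and $\Delta^g_\theta(h)=2t\|v\|^2+O(t^2)\ne0$. The defects indexed by a countable dense subset of $\mathcal G$ therefore have no common nonzero null vector. Theorem 3(ii) applies. □

## APPENDIX D

### *Proofs for § 5*

*Proof of Proposition 1.* For rational $c$ and $\gamma$ and integer $N$, let $E(c,\gamma,N)$ be the set of $\theta$ such that
$$\operatorname{pr}_\theta\{n^{1/2}|\psi_n-\Psi(P_\theta)|\le c\}\ge\gamma\qquad\text{for all }n\ge N .$$
Discard the null set of points that belong to one of these sets without being a Lebesgue density point of it.

Suppose that the conclusion fails at a remaining $\theta$, and write $v_h=(\dot\psi_\theta h)^2/P_\theta(S_\theta h)^2$. Then there are $h$, $N$, and rationals $c'>c>z\sigma$ and $\gamma>2\Phi(c'/v_h^{1/2})-1$, such that $\theta\in E=E(c,\gamma,N)$.

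For each real $t$, density provides points of $E$ within $o(n^{-1/2})$ of $\theta_{n,t}=\theta+n^{-1/2}th$. By smoothness, the corresponding laws of the sample differ by $o(1)$ in total variation, and the targets differ by $o(n^{-1/2})$. Hence
$$r_n(t)=\operatorname{pr}_{\theta_{n,t}}\{n^{1/2}|\psi_n-\Psi(P_{\theta_{n,t}})|>c'\}$$
satisfies $\limsup_nr_n(t)\le1-\gamma<2\Phi(-c'/v_h^{1/2})$ for every $t$.

The local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) states that the supremum over finite sets $I$ of $\liminf_n\max_{t\in I}r_n(t)$ is at least $2\Phi(-c'/v_h^{1/2})$. This is a contradiction. □

*Proof of Theorem 4.* All integrals are with respect to Lebesgue measure on $[0,1]^d$.

*Step 1: two random functions.* Choose a nonzero smooth function $\varphi$, compactly supported in $(0,1)^d$, such that $|\varphi|\le1$ and $\int\varphi\,dw_2=0$ for all values of the other coordinates. For $j\ge10$, let $\mathcal C_j$ consist of the dyadic cubes of side $2^{-j}$ inside the slab $1/(j+1)\le w_2\le1/j$. Their total volume is of order $j^{-2}$. Let $\varphi_C$ be $\varphi$ rescaled to the cube $C$, with the same height.

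Take independent fair signs $\xi_C$ and, independently, variables $\zeta_j$ that are independent and uniform on $[-1,1]$. Define
$$a_j=\sum_{C\in\mathcal C_j}\xi_C\varphi_C,\qquad r=c_0\sum_j2^{-js}a_j,\qquad f=\frac14+\frac{w_1+r}2 .$$
The bumps have disjoint supports, so $f$ lies in a fixed $s$-Hölder ball. Since $s>1$, we can choose $c_0>0$ so that $|\partial_1r|\le1/2$. The map $G(w)=(w_1+r(w),w_2,\ldots,w_d)$ is then a diffeomorphism of each cube onto itself, with Jacobian $1+\partial_1r$. In particular $1/4\le f\le3/4$.

Now put
$$b_j=(a_j\circ G)(1+\partial_1r),\qquad b=\sum_j\zeta_jb_j/j .$$
The function $b$ is continuous, $|b|\le1/4$, and $\|b_j-a_j\|_\infty=O(2^{-j(s-1)})$. A change of variables gives $\int b_j\,m(f)=\int a_j\,m(1/4+w_1/2)=0$. Hence
$$\int b\,m(f)=0\qquad\text{whenever }m(f)\text{ is integrable.} \tag{D1}$$

*Step 2: the priors.* In scenario I, let $E(A)=1/2$ and $\bar Q_0=f$. Let $W$ be uniform given $A=1$, and have density $1+b$ given $A=0$. Then $1/g_0=2+b$, and (D1) gives $\alpha^\#=2$. By (5), (D1) and conditions (b)–(d),
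$$\psi_n-\psi_0=\frac12\int b(f_n-f)+O_p(n^{-\beta-c}+n^{-1/2}).$$

In scenario II, let $W$ be uniform, $g_0=f$ and $\bar Q_0=1/2+fb$. Then (D1) gives $\bar Q_\infty=q^\#=1/2$. By (1), (D1) and conditions (b)–(d),
$$\psi_n-\psi_0=\int f^2b\Big(\frac1{f_n}-\frac1f\Big)+O_p(n^{-\beta-c}+n^{-1/2}),$$
and the integral equals $-\int b(f_n-f)+O(\|f_n-f\|^2)$.

In both scenarios it therefore suffices to show that $n^{\beta+\epsilon}|\int b(f_n-f)|\to\infty$ in probability for every small $\epsilon>0$. In both, the learner sees at most $n$ uniform covariates with Bernoulli responses of mean $f$. The variables $\zeta_j$ are thus independent of the signs and the learner's data taken together.

*Step 3: a level that the learner misses.* Fix $\lambda>0$ such that
$$s\lambda<\min(\epsilon,\,1/2-\beta),\qquad2\lambda<(s-1)/(2s+d).$$
Choose $j=j_n$ so that $h=2^{-j}$ is of order $n^{-1/(2s+d)-\lambda}$. Condition (a) gives $\|f_n-f\|=O_p(n^{-\beta+\lambda/2})$. For $C\in\mathcal C_j$, let $F_C=\int\varphi_C(f_n-1/4-w_1/2)$, which is determined by the learner's output. Then
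$$\int a_j(f_n-f)=\sum_{C\in\mathcal C_j}\xi_CF_C-\frac{c_0h^s}2\int a_j^2 , \tag{D2}$$
and the last term has exact order $h^sj^{-2}$. By the Cauchy–Schwarz inequality on each cube,
$$\sum_CF_C^2\le h^d(\|f_n-f\|+c_0h^s)^2=O_p(h^dn^{-2\beta+\lambda}).$$

Given the learner's data and its internal randomization, the signs are independent, because the likelihood factorizes over cubes. Let $\mu_C$ be their conditional means. If $p_+$ and $p_-$ are the densities of those data given $\xi_C=1$ and $\xi_C=-1$, with the other signs fixed, then
$$E(\mu_C^2)=\frac12\int\frac{(p_+-p_-)^2}{p_++p_-}\le\int(p_+^{1/2}-p_-^{1/2})^2=O(nh^{d+2s}),$$
where these two integrals are over the sample space. Hence $\sum_C\mu_C^2=O_p(nh^{2s})$.

The sum in (D2) has conditional mean $\sum_C\mu_CF_C$ and conditional variance at most $\sum_CF_C^2$. Since $n^{1/2}h^s\to\infty$ and $d\ge2$, it is
$$O_p(n^{1/2}h^{s+d/2}n^{-\beta+\lambda/2})=O_p(h^sn^{-\lambda(d-1)/2})=o_p(h^sj^{-2}).$$
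The second restriction on $\lambda$ gives
$$\int(b_j-a_j)(f_n-f)=O_p(h^{s-1}n^{-\beta+\lambda/2})=o_p(h^sj^{-2}).$$
Therefore, for some $c_1>0$, we have $|\int b_j(f_n-f)|\ge c_1h^sj^{-2}$ with probability tending to one.

*Step 4: other levels cannot cancel it.* Condition on the signs, on $f_n$, and on all $\zeta_l$ with $l\ne j$. Then $\int b(f_n-f)$ is an affine function of the uniform variable $\zeta_j$. On the event just described, its slope is at least $c_1h^sj^{-3}$ in absolute value. For every $M>0$,
$$\operatorname{pr}\Big\{\Big|\int b(f_n-f)\Big|\le Mn^{-\beta-\epsilon}\Big\}\le\frac{Mj^3n^{-\beta-\epsilon}}{c_1h^s}+o(1)=O(j^3n^{s\lambda-\epsilon})+o(1)\to0,$$
because $j$ is of order $\log n$. This proves the first assertion. The coverage statement follows on taking $\epsilon<1/2-\beta$. □
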